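\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An $O(1/N^2)$ optimality gap for G\"uler-type accelerated
linearized alternating direction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-block convex problems with linear constraints, the G\"uler-type
accelerated linearized ADMM (GLADMM) of Zhou, Hou, Cai and Sun has a partial
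rate $O(1/N^2)$, but its total rate is $O(1/N)$ for both the optimality gap
$F-F^*$ and the feasibility residual. Using the same subproblems and no strong
convexity, we improve the total rate of the optimality gap to $O(1/N^2)$. The
residual remains $O(1/N)$ on every fixed problem with a Lagrange multiplier
$z^*$, and uniformly so up to a $\log\log$ factor. More precisely, for any
$\eta\in(0,1]$, a gap $\epsilon$ and a residual $\delta$ are reached in
\[
(1+\eta)\sqrt{LR^2/\epsilon}
+O\big(\eta^{-1}(1+D/\delta)\log\log(16+\norm{z^*}\delta/\epsilon)\big)
\]
iterations, where $R$ and $D$ are initial distances to a solution. Earlier
bounds for these subproblems grow polynomially in $\norm{z^*}$. We also show
that no deterministic method can improve the leading constant, the order of
$D/\delta$, or the double logarithm, each taken separately. The last lower
bound already holds for linear programs in the plane.
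\end{abstract}

\textbf{Keywords:}\quad G\"uler-type acceleration; Convergence rate; Linearized
alternating direction method; Penalty search; Lower bound

\medskip
\textbf{AMS subject classifications:}\; 90C25; 90C60; 68W40

\section{Introduction}
Extrapolation improves the rate of the gradient method to $O(1/N^2)$, as
Nesterov \cite{nesterov83} discovered. G\"uler \cite{guler} carried the idea over
to the proximal point algorithm and added a second extrapolation term. A term of
the same form halves the constant in the optimized gradient method \cite{kim}
and in its composite version OptISTA \cite{jang}, both of which are exactly
optimal \cite{drori,jang}. Recently, Zhou, Hou, Cai and Sun \cite{zhou} built
G\"uler-type versions of three algorithms. Their proximal gradient and augmented
Lagrangian methods recover known $O(1/N^2)$ rates. Their new rate is for the
linearized alternating direction method of multipliers (ADMM), and this is the
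result we improve.

The problem in question is
\begin{equation}\label{P}
F^*=\min_{x\in X,\,y\in Y}\ F(x,y):=f(x)+g(y),\quad\text{s.t. } By-Ax=b.
\end{equation}
Here $X\subseteq\bbr^n$ and $Y\subseteq\bbr^m$ are closed and convex,
$g:\bbr^m\to\bbr$ is convex, and $f:\bbr^n\to\bbr$ is convex with an
$L$-Lipschitz gradient, $L>0$. Write $w=(x,y)$ and $r(w)=\norm{By-Ax-b}$. For an
initial point $x^1$ and a solution $w^*=(x^*,y^*)$ with multiplier $z^*$, put
\[
R=\norm{x^1-x^*},\qquad D=\norm{A(x^1-x^*)},\qquad
\rho=\max\{1+\norm{z^*},2\norm{z^*}\}.
\]
Theorem 5.1 of \cite{zhou} states that GLADMM, started at a feasible point with a
parameter $\gamma>0$, returns $w$ with
\begin{equation}\label{old}
\max\{|F(w)-F^*|,\,r(w)\}\le
\frac{c_1LR^2}{N(N-1)}+\frac{c_2\rho^2}{\gamma(N-1)}+\frac{c_3\gamma D^2}{N-1},
\end{equation}
where $c_1,c_2>2$ and $c_3>1$ depend on the extrapolation coefficients.

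The two errors in \eqref{old} have different units and deserve separate
tolerances. Following Ouyang, Chen, Lan and Pasiliao
\cite[Definition 1.1]{ouyang}, we call $w\in X\times Y$ an
\emph{$(\epsilon,\delta)$-solution} if $F(w)-F^*\le\epsilon$ and $r(w)\le\delta$.
Their accelerated linearized ADMM (AL-ADMM) has a separate bound for each error;
see Table \ref{tab}. However, the product of the two bounds is at least of order
$\norm{z^*}D^2/N^2$ for every $\gamma$. A guarantee of order $1/N^2$ for the gap
therefore leaves no decay in the guarantee for the residual. Other accelerated
alternating methods \cite{lilin,papa} also have total rate $O(1/N)$ on convex
problems. The $O(1/N^2)$ results in \cite{xu,papa,tang,condat,he} rely on some
form of strong convexity, or on an augmented Lagrangian subproblem in all
variables at once.

Our idea is best seen by comparing two forms of one inequality. With a quadratic
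penalty $\beta$, G\"uler-type acceleration gives
\[
F(w)-F^*+\frac{\beta}{2}r(w)^2\le\frac{LR^2+\beta D^2}{N^2}.
\]
The usual choice $\beta=\gamma N$ leads to a bound like \eqref{old}. We read the
inequality instead as
\begin{equation}\label{idea}
F(w)-F^*\le\frac{LR^2}{N^2}
+\frac{\beta}{2}\Big(\frac{2D^2}{N^2}\bm{-r(w)^2}\Big).
\end{equation}
If the residual is slightly larger than $\sqrt2D/N$, the negative term cancels
the whole cost of the penalty, however large $\beta$ is. Hence we search for the
penalty at which the residual crosses a prescribed level.

Several ingredients have precedents. Accelerated smoothing and penalty methods
are studied in \cite{smoothing,lanmonteiro,necoara}, and their alternating form
is due to Tran-Dinh \cite{papa}. Nearly feasible points with $F(w)\le F^*$ are the
goal of level-set methods \cite{harchaoui,aravkin}; see also
\cite[Section 2.3.5]{book} and \cite{deng}. Such methods can be made insensitive
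to the multiplier. They use logarithmically many rounds of root finding, and they
optimize over sublevel sets or models of the objective, which the ADMM
subproblems do not provide. Bisection on the logarithm of a parameter is used in
\cite{carmon}, and mixing two solutions on opposite sides of a constraint is
standard in Lagrangian relaxation \cite{jain}.

Our contributions are the following.
\begin{itemize}
\item We give a G\"uler-type accelerated linearized alternating penalty method
(GLAPM) that solves the same subproblems as GLADMM. It satisfies \eqref{old} with
$(c_1,c_2,c_3)=(1,\frac12,1)$ (Theorem \ref{th:fixed}).
\item With a search on the penalty (GLAPM-S), both $O(1/N)$ terms disappear from
the optimality gap. The multiplier enters the iteration count only through a
double logarithm (Theorem \ref{th:main} and Corollary \ref{cor}). After one
restart, every fixed problem with a multiplier has gap at most $o(1/N^2)$ and
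residual $O(1/N)$, without any tuning (Theorem \ref{th:restart}).
\item We show that the dependence on each of $LR^2/\epsilon$, $D/\delta$ and
$\norm{z^*}\delta/\epsilon$ is optimal (Theorem \ref{th:lower}).
\end{itemize}
The $O(1/N^2)$ estimates bound $F(w)-F^*$ from above. An infeasible point may lie
below $F^*$ by as much as $\norm{z^*}r(w)$, and Remark \ref{rem:abs} shows that no
deterministic method has a uniform rate better than $1/N$ for $|F(w)-F^*|$.

\begin{table}[htbp]
\centering
\caption{Upper bounds after $O(N)$ iterations. The parameters $\gamma,\beta_0,c>0$
are free, and $\Lambda$ is the double logarithm in \eqref{Lambda}. In the fourth
row, $\eta=1$ and $N\ge48\Lambda$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcc}
\toprule
Algorithm & Optimality gap $F(w)-F^*$ & Residual $r(w)$\\
\midrule
AL-ADMM \cite{ouyang} & $O\big(\frac{LR^2}{N^2}+\frac{\gamma D^2}{N}\big)$ &
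$O\big(\frac{R\sqrt{L/\gamma}}{N^{3/2}}+\frac DN+\frac{\norm{z^*}}{\gamma N}\big)$\\
GLADMM \cite{zhou} &
$O\big(\frac{LR^2}{N^2}+\frac{\rho^2}{\gamma N}+\frac{\gamma D^2}{N}\big)$ &
the same\\
GLAPM (Theorem \ref{th:fixed}) &
$\frac{LR^2}{N^2}+\frac{\rho^2}{2\gamma N}+\frac{\gamma D^2}{N}$ & the same\\
GLAPM-S (Theorem \ref{th:main}) & $\frac{LR^2+\beta_0D^2}{N^2}$ &
$O\big(\frac{R\sqrt{L/\beta_0}+\Lambda D}{N}\big)$\\
With a restart, large $N$ (Theorem \ref{th:restart}) & $o(1/N^2)$ & $c/N$\\
\bottomrule
\end{tabular}}
\end{table}

Section 2 collects notation and three lemmas. Sections 3 and 4 present and
analyze GLAPM and GLAPM-S. Section 5 proves the lower bounds, and Section 6
concludes.

\section{Notation and Preliminaries}
Let $W=X\times Y$. For a positive definite matrix $M$, let
$\inp{x,x'}_M=\inp{x,Mx'}$ and $\norm{x}_M^2=\inp{x,x}_M$. We assume that
\eqref{P} has a solution $w^*$. From now on, $R$ and $D$ may be any upper bounds
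on $\norm{x^1-x^*}$ and $\norm{A(x^1-x^*)}$. A \emph{multiplier} is a vector $z^*$
such that
\begin{equation}\label{mult}
F(w)-\inp{z^*,By-Ax-b}\ge F^*\qquad\text{for all }w\in W.
\end{equation}

After completing squares, the two subproblems of GLADMM take the form
\begin{align}
&\min_{x\in X}\ \inp{v,x}+\frac\beta2\norm{Ax}^2+\frac\mu2\norm{x}^2,\label{xsub}\\
&\min_{y\in Y}\ g(y)+\frac\beta2\norm{By-v}^2,\label{ysub}
\end{align}
with $\beta,\mu>0$ and a given vector $v$. We assume that they can be solved, and
$\cY_\beta(v)$ denotes any solution of \eqref{ysub}. An \emph{iteration} uses at
most one gradient of $f$ and one subproblem of each kind.

For $\delta>0$, the sensitivity of the optimal value is
\[
\Delta_\delta=F^*-\inf\{F(w):w\in W,\ r(w)\le\delta\}\ge0.
\]
If a multiplier exists, then $\Delta_\delta\le\norm{z^*}\delta$ by \eqref{mult}.

The analysis rests on the next three facts.

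\begin{lemma}[{\cite[Theorem 2.1.5]{book}}]\label{l:coco}
Let $\phi$ be convex and differentiable on a Euclidean space, and suppose that
$\phi(x')\le\phi(x)+\inp{\nabla\phi(x),x'-x}+\frac12\norm{x'-x}^2$ for all $x,x'$.
Then, for all $x,x'$,
\[
\phi(x')\ge\phi(x)+\inp{\nabla\phi(x),x'-x}
+\tfrac12\norm{\nabla\phi(x')-\nabla\phi(x)}^2.
\]
\end{lemma}

\begin{lemma}\label{l:smooth}
Let $\beta>0$, $M=LI+\beta A^\top A$ and
$\phi(x)=\min_{y\in Y}\{F(x,y)+\frac\beta2r(x,y)^2\}$. Then $\phi$ is convex and
differentiable on $\bbr^n$. With $y=\cY_\beta(Ax+b)$, we have
\begin{gather*}
\nabla\phi(x)=\nabla f(x)-\beta A^\top(By-Ax-b),\\
\phi(x')\le\phi(x)+\inp{\nabla\phi(x),x'-x}+\tfrac12\norm{x'-x}_M^2 .
\end{gather*}
\end{lemma}
\begin{proof}
The function $\phi$ is a finite partial minimum of a convex function, so it is
convex. Put $v=\nabla f(x)-\beta A^\top(By-Ax-b)$. Keeping $y$ fixed gives
\[
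\phi(x')\le F(x',y)+\tfrac\beta2r(x',y)^2
\le\phi(x)+\inp{v,x'-x}+\tfrac12\norm{x'-x}_M^2 .
\]
Thus $v$ is the only subgradient of $\phi$ at $x$.
\end{proof}

\begin{lemma}\label{l:sens}
If $w\in W$ and $r(w)>\delta$, then $F(w)-F^*\ge-\Delta_\delta\,r(w)/\delta$.
\end{lemma}
\begin{proof}
The point $w^*+\frac{\delta}{r(w)}(w-w^*)\in W$ has residual $\delta$, and its
objective value is at most $F^*+\frac{\delta}{r(w)}(F(w)-F^*)$.
\end{proof}

\section{The G\"uler-type accelerated alternating penalty method}
We begin with a fixed penalty. The method is stated in Algorithm \ref{alg1}.

\begin{algorithm}[h]
\caption{GLAPM$(\beta,N)$}\label{alg1}
\begin{algorithmic}[1]
\Require $x^1_{ag}=x^1\in X$, $\beta>0$, $N\ge2$, $M=LI+\beta A^\top A$
\State Set $\theta_k=2/(k+1)$ for $k<N$, and $\theta_N=1/(1+\sqrt{N(N-1)/2})$.
\For{$k=1,\dots,N$}
\State Compute the following, omitting the last three steps when $k=N$:
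\begin{align}
&x^k_{md}=(1-\theta_k)x^k_{ag}+\theta_kx^k\label{md}\\
&y^k=\cY_\beta(Ax^k_{md}+b)\\
&z^k=-\beta(By^k-Ax^k_{md}-b)\\
&x^{k+1}=\argmin_{x\in X}\ \inp{\nabla f(x^k_{md})+A^\top z^k,x}
+\frac1{2k}\norm{x-x^k}_M^2\label{xstep}\\
&x^{k+1}_{ag}=x^k_{md}+\frac1k(x^{k+1}-x^k)\label{ag}
\end{align}
\EndFor
\Ensure $w=(x^N_{md},y^N)$
\end{algorithmic}
\end{algorithm}

To see the G\"uler-type step, write \eqref{ag} as
$x^{k+1}_{ag}=(1-\theta_k)x^k_{ag}+\theta_k\check x^{k+1}$. Then
$x^{k+1}=(\theta_k-1)x^k+(2-\theta_k)\check x^{k+1}$, which is the extrapolation
of \cite{zhou} with their coefficient $\alpha$ equal to $\theta_k$. We solve the
subproblem for the extrapolated point, as in Prox-ITEM \cite{proxitem}. Unlike in
GLADMM, the dual variable is recomputed at each step and is not accumulated.

The constant in the next lemma is the one known from \cite{kim,jang}. We give a
direct proof because we need an arbitrary comparison point, and not only a
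minimizer of the penalized problem.

\begin{lemma}\label{l:core}
The output $w$ of Algorithm \ref{alg1} lies in $W$, and for every $u=(x,y)\in W$,
\begin{equation}\label{core}
F(w)+\frac\beta2r(w)^2\le F(u)+\frac\beta2r(u)^2
+\frac{L\norm{x^1-x}^2+\beta\norm{A(x^1-x)}^2}{N^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $a_k=k$ for $k<N$, $a_N=\sqrt{N(N-1)/2}$, $S_0=0$ and $S_k=a_1+\dots+a_k$.
Then $\theta_k=a_k/S_k$, and
\begin{equation}\label{weights}
a_k^2=S_{k-1}+S_k\quad(k<N),\qquad a_N^2=S_{N-1},\qquad 2S_N\ge N^2.
\end{equation}
By \eqref{md} and \eqref{ag},
$S_kx^{k+1}_{ag}=S_{k-1}x^k_{ag}+\frac{k-1}2x^k+\frac{k+1}2x^{k+1}$ for $k<N$.
Hence all the points $x^k_{ag}$ and $x^k_{md}$ lie in $X$.

In the rest of the proof, inner products, norms and projections are those of $M$.
Take $\phi$ from Lemma \ref{l:smooth}, and put $\phi_k=\phi(x^k_{md})$ and
$p^k=M^{-1}\nabla\phi(x^k_{md})$. By \eqref{xstep}, $x^{k+1}$ is the projection of
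$x^k-a_kp^k$ onto $X$. Define $x^{N+1}$ in the same way, and define $s^k$ by
$x^{k+1}=x^k-a_k(p^k+s^k)$. Then
\begin{equation}\label{normal}
\inp{s^k,x'-x^{k+1}}\le0\qquad\text{for all }x'\in X,
\end{equation}
and \eqref{md} and \eqref{ag} give
\[
S_kx^k_{md}=S_{k-1}(x^{k-1}_{md}-p^{k-1}-s^{k-1})+a_kx^k.
\]
Terms multiplied by $S_0$ are omitted throughout. Convexity, Lemma \ref{l:coco}
and the last identity yield
\begin{align*}
&S_k\phi_k-S_{k-1}\phi_{k-1}-a_k\phi(x)\\
&\quad\le a_k\inp{p^k,x^k_{md}-x}+S_{k-1}\inp{p^k,x^k_{md}-x^{k-1}_{md}}
-\tfrac{S_{k-1}}2\norm{p^k-p^{k-1}}^2\\
&\quad=a_k\inp{p^k,x^k-x}-S_{k-1}\inp{p^k,s^{k-1}}
-\tfrac{S_{k-1}}2\big(\norm{p^k}^2+\norm{p^{k-1}}^2\big).
\end{align*}
We estimate the two inner products. Let $e_k=\frac12(\norm{p^k}^2-\norm{s^k}^2)$.
By \eqref{normal}, $\norm{x^k-a_kp^k-x}^2\ge\norm{x^{k+1}-x}^2+a_k^2\norm{s^k}^2$,
that is,
\[
a_k\inp{p^k,x^k-x}\le\tfrac12\norm{x^k-x}^2-\tfrac12\norm{x^{k+1}-x}^2+a_k^2e_k.
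\]
For $k\ge2$, \eqref{normal} at index $k-1$ with $x'=x^{k+1}$ reads
$\inp{s^{k-1},p^k+s^k}\ge0$. Therefore
\[
-\inp{p^k,s^{k-1}}\le\inp{s^k,s^{k-1}}
\le\tfrac12\big(\norm{s^k}^2+\norm{s^{k-1}}^2\big).
\]
Substituting both estimates, we get
\begin{align*}
S_k\phi_k-S_{k-1}\phi_{k-1}-a_k\phi(x)
&\le\tfrac12\norm{x^k-x}^2-\tfrac12\norm{x^{k+1}-x}^2\\
&\quad+(a_k^2-S_{k-1})e_k-S_{k-1}e_{k-1}.
\end{align*}
Sum over $k=1,\dots,N$. The terms in $e_k$ cancel by \eqref{weights}, so
$\phi_N-\phi(x)\le\norm{x^1-x}^2/N^2$. Finally, $\phi_N=F(w)+\frac\beta2r(w)^2$
and $\phi(x)\le F(u)+\frac\beta2r(u)^2$.
\end{proof}

The usual choice of the penalty now gives a sharper form of \eqref{old}.

\begin{theorem}\label{th:fixed}
Let $z^*$ be a multiplier, $\rho=\max\{1+\norm{z^*},2\norm{z^*}\}$ and $\gamma>0$.
The output of GLAPM$(\gamma N,N)$ satisfies
\[
\max\{|F(w)-F^*|,\,r(w)\}\le
E:=\frac{LR^2}{N^2}+\frac{\rho^2}{2\gamma N}+\frac{\gamma D^2}{N}.
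\]
\end{theorem}
\begin{proof}
Take $u=w^*$ in \eqref{core} and use
$\rho r\le\frac\beta2r^2+\frac{\rho^2}{2\beta}$. This gives
$F(w)-F^*+\rho r(w)\le E$. Since $F(w)-F^*\ge-\norm{z^*}r(w)$, we obtain
$\max\{1,\norm{z^*}\}\,r(w)\le E$, and both claims follow.
\end{proof}

\begin{remark}
Compared with \eqref{old}, the first term is more than halved, the second is
divided by more than four, and the third is also smaller. The cost is one extra
subproblem \eqref{ysub} in total. A feasible initial point is not needed.
\end{remark}

\section{The G\"uler-type accelerated method with penalty search}
We now exploit the negative term in \eqref{idea}. Algorithm \ref{alg2} tries
penalties $4^j\beta_0$, always starting from $x^1$. A run is \emph{accepted} if its
residual is at most $\delta$, and \emph{rejected} otherwise. The algorithm looks
for a rejected index next to an accepted one and mixes the two outputs. The
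residual need not be monotone in $j$ for this to work.

\begin{algorithm}[h]
\caption{GLAPM with penalty search (GLAPM-S)}\label{alg2}
\begin{algorithmic}[1]
\Require $x^1\in X$, $N\ge2$, $\beta_0>0$, $\delta>0$, $\eta\in(0,1]$, an integer
$j_0\ge0$
\State $w_-\gets\text{GLAPM}(\beta_0,N)$. If $r(w_-)\le\delta$, stop and output $w_-$.
\State $j_-\gets0$, $j_+\gets\infty$, $t\gets2$
\Repeat
\State $t\gets2t$; \textsc{Test}$(j_0+2^t)$; \textsc{Test}$(j_0-2^t)$
\Until{$j_+-j_-\le2^{t+1}$}
\While{$j_+-j_->1$}
\State \textsc{Test}$(\lfloor(j_-+j_+)/2\rfloor)$
\EndWhile
\State Find $\lambda\in[0,1]$ with $\lambda r(w_-)^2+(1-\lambda)r(w_+)^2=\delta^2$.
\Ensure $\lambda w_-+(1-\lambda)w_+$
\Statex
\Procedure{Test}{$j$}\Comment{skipped unless $j_-<j<j_+$}
\State $\ell\gets\lfloor\frac{\eta N}{4}(2^{-j}+\frac1t)\rfloor$. If $\ell<2$, stop
the algorithm and output $w_-$.
\State $w\gets\text{GLAPM}(4^j\beta_0,\ell)$
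\State If $r(w)\le\delta$, set $(j_+,w_+)\gets(j,w)$. Otherwise set
$(j_-,w_-)\gets(j,w)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

A larger penalty tolerates a larger error in $f$, which is why the length $\ell$
decreases with $j$. As a result, the search costs only a fraction $\eta$ of the
first run.

\begin{lemma}\label{l:search}
Algorithm \ref{alg2} performs at most $(1+\eta)N$ iterations. Suppose moreover that
$T\in\{4,8,16,\dots\}$ and
\begin{equation}\label{cond}
N\ge\frac{12}{\eta}\max\Big\{\frac R\delta\sqrt{\frac L{\beta_0}},\
T\Big(1+\frac D\delta\Big)\Big\}.
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(i)] In the first run and in each test with $t\le T$, the penalty $\beta$ and
the length $\ell$ satisfy $\ell\ge2$ and
$(LR^2+\beta D^2)/\ell^2\le\beta\delta^2/8$.
\item[(ii)] If such a run is rejected, then $\beta\delta^2<3\Delta_\delta$.
\item[(iii)] If the first run is accepted, or if the repeat loop ends with
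$t\le T$, then the output $w\in W$ satisfies
\begin{equation}\label{result}
r(w)\le\delta,\qquad
-\Delta_\delta\le F(w)-F^*\le\frac{LR^2+\beta_0D^2}{N^2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The tested indices are distinct positive integers, so their terms $2^{-j}$ sum to
at most $1$. The terms $1/t$ sum to at most $2(\frac14+\frac18+\cdots)=1$ in the
repeat loop, and to at most $(t+1)/t\le\frac54$ in the while loop. Hence the tests
use at most $\eta N$ iterations.

(i) For a test with $\beta=4^j\beta_0$ and $t\le T$, condition \eqref{cond} gives
\[
\ell\ge\frac{3R}{\delta}\sqrt{\frac L\beta}+\frac{3D}{\delta}+2 .
\]
The same bound holds for the first run, where $\ell=N$ and $\beta=\beta_0$. Squaring
proves (i).

(ii) By (i) and \eqref{core} with $u=w^*$, the output $w$ of each such run satisfies
\begin{equation}\label{acc}
F(w)-F^*\le\frac\beta2\Big(\frac{\delta^2}4-r(w)^2\Big).
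\end{equation}
If $r(w)>\delta$, the right side is less than $-\frac38\beta\delta\,r(w)$. Lemma
\ref{l:sens} then gives $\beta\delta^2<\frac83\Delta_\delta$.

(iii) If the first run is accepted, the upper bound on $F(w)-F^*$ is \eqref{core}
with $u=w^*$. Otherwise the algorithm ends with $j_+=j_-+1$, so $w_-$ and $w_+$ come
from penalties $\beta$ and $4\beta$. The number $\lambda$ exists because
$r(w_+)\le\delta<r(w_-)$, and convexity of $r^2$ gives $r(w)\le\delta$. By convexity
of $F$ and \eqref{acc},
\begin{align*}
F(w)-F^*&\le\frac\beta2\Big[\lambda\Big(\frac{\delta^2}4-r(w_-)^2\Big)
+(1-\lambda)\big(\delta^2-4r(w_+)^2\big)\Big]\\
&\le\frac\beta2\big[\delta^2-\lambda r(w_-)^2-(1-\lambda)r(w_+)^2\big]=0.
\end{align*}
In both cases, the lower bound follows from the definition of $\Delta_\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\beta_0,\delta>0$, $\eta\in(0,1]$ and $j_0=0$. Suppose that
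$\Delta_\delta<\infty$, and put
\begin{equation}\label{Lambda}
\Lambda=\log_2\log_2\Big(16+\frac{3\Delta_\delta}{\beta_0\delta^2}\Big).
\end{equation}
If
\[
N\ge\frac{12}{\eta}\max\Big\{\frac R\delta\sqrt{\frac L{\beta_0}},\
2\Lambda\Big(1+\frac D\delta\Big)\Big\},
\]
then after at most $(1+\eta)N$ iterations GLAPM-S returns $w\in W$ with
\[
\norm{By-Ax-b}\le\delta,\qquad
-\Delta_\delta\le F(w)-F^*\le\frac{LR^2+\beta_0D^2}{N^2}.
\]
\end{theorem}
\begin{proof}
Let $T$ be the least element of $\{4,8,16,\dots\}$ with $T\ge\Lambda$. Since
$\Lambda\ge2$, we have $T\le2\Lambda$, so \eqref{cond} holds. By Lemma
\ref{l:search}(ii), an index $j$ rejected while $t\le T$ satisfies
$4^j<3\Delta_\delta/(\beta_0\delta^2)$, and thus $j<2^T$. Suppose the repeat loop
reaches $t=T$. Then either $j_+\le2^T$ already, or the index $2^T$ is tested and
accepted. In both cases the loop ends, and Lemma \ref{l:search}(iii) applies.
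\end{proof}

\begin{corollary}\label{cor}
Let $z^*$ be a multiplier, $\epsilon,\delta>0$ and $\eta\in(0,1]$. Set $j_0=0$ and
$\beta_0=144\epsilon/(\eta\delta)^2$. If
\begin{equation}\label{complexity}
N\ge\sqrt{\frac{LR^2}{\epsilon}}+\frac{24}{\eta}\Big(1+\frac D\delta\Big)
\log_2\log_2\Big(16+\frac{\norm{z^*}\delta}{\epsilon}\Big),
\end{equation}
then GLAPM-S returns an $(\epsilon,\delta)$-solution in at most $(1+\eta)N$
iterations.
\end{corollary}
\begin{proof}
We have $3\Delta_\delta/(\beta_0\delta^2)\le\norm{z^*}\delta/\epsilon$ and
$\frac{12R}{\eta\delta}\sqrt{L/\beta_0}=\sqrt{LR^2/\epsilon}$, so Theorem
\ref{th:main} applies. Moreover,
$(LR^2+\beta_0D^2)/\epsilon=LR^2/\epsilon+(12D/(\eta\delta))^2\le N^2$.
\end{proof}

\begin{remark}
Even with the best $\gamma$, the bounds for AL-ADMM in Table \ref{tab} require $N$ of
order at least
\[
\sqrt{\frac{LR^2}{\epsilon}}
+\frac D\delta\Big(1+\sqrt{\frac{\norm{z^*}\delta}{\epsilon}}\Big),
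\]
and \eqref{old} requires at least $\rho D/\min\{\epsilon,\delta\}$ iterations.
Corollary \ref{cor} replaces the last square root by a double logarithm. For
$\delta=\sqrt\epsilon$, the iteration bounds of GLADMM, AL-ADMM and GLAPM-S are of
order $\epsilon^{-1}$, $\epsilon^{-3/4}$ and $\epsilon^{-1/2}\log\log(1/\epsilon)$,
respectively. The quantities $R$, $D$ and $z^*$ appear only in the condition on
$N$; the algorithm does not use them.
\end{remark}

The preceding bounds are uniform over all problems. On a fixed problem, a restart
and a different choice of $j_0$ remove the double logarithm.

\begin{theorem}\label{th:restart}
Suppose that \eqref{P} has a multiplier $z^*$, and fix any $c,\beta_0>0$. For
$N\ge2$, let $\tilde w^N=(\tilde x^N,\tilde y^N)$ be the output of GLAPM$(N,N)$ with
$f$ replaced by $f+\frac1N\norm{\cdot-x^1}^2$ and $L$ by $L+\frac2N$. Let $w^N$ be
the output of GLAPM-S for \eqref{P}, started at $\tilde x^N$ with $\eta=1$,
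$\delta=c/N$ and $j_0=\lceil\log_4N\rceil$. This takes at most $3N$ iterations, and
for all sufficiently large $N$,
\[
r(w^N)\le\frac cN,\qquad
-\frac{c\norm{z^*}}{N}\le F(w^N)-F^*\le o\Big(\frac1{N^2}\Big).
\]
\end{theorem}
\begin{proof}
We first show that the restart point approaches the solution set. Lemma
\ref{l:core} with $u=w^*$ gives
\[
F(\tilde w^N)-F^*+\frac1N\norm{\tilde x^N-x^1}^2+\frac N2r(\tilde w^N)^2
\le O\Big(\frac1N\Big),
\]
while \eqref{mult} gives
$F(\tilde w^N)-F^*+\frac N4r(\tilde w^N)^2\ge-\norm{z^*}^2/N$. Hence
$\{\tilde x^N\}$ is bounded, $r(\tilde w^N)\to0$ and
$\limsup F(\tilde w^N)\le F^*$. Let $\bar x$ be a cluster point of
$\{\tilde x^N\}$, and put $\bar v=A\bar x+b$. The point $\bar y=\cY_1(\bar v+z^*)$
minimizes
\[
h(y)=F(\bar x,y)-\inp{z^*,By-\bar v}+\tfrac12\norm{By-\bar v}^2
\]
over $Y$. Using \eqref{mult} and passing to the corresponding subsequence, we get
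\[
F^*+\tfrac12r(\bar x,\bar y)^2\le h(\bar y)\le\liminf h(\tilde y^N)\le F^*.
\]
So $(\bar x,\bar y)$ solves \eqref{P}. As this holds for every cluster point, there
are solutions $w^*_N=(x^*_N,y^*_N)$ with $\norm{\tilde x^N-x^*_N}\to0$.

For the second stage we may therefore use bounds $R=R_N\to0$ and $D=D_N\to0$. Since
$\delta=c/N$, condition \eqref{cond} holds for each fixed $T$ once $N$ is large. The
conclusion is then \eqref{result}, provided that the hypothesis of Lemma
\ref{l:search}(iii) holds with $T$ independent of $N$.

If $F\ge F^*$ on $W$, then $\Delta_\delta=0$, and the first run is accepted by Lemma
\ref{l:search}(ii). Otherwise fix $w'\in W$ with $\sigma=F^*-F(w')>0$, and let
\[
u_N=w^*_N+\frac{(\norm{z^*}+1)\delta}{\sigma}(w'-w^*_N),\qquad
\kappa=\frac{(\norm{z^*}+1)\,r(w')}{\sigma}.
\]
For large $N$ we have $u_N\in W$, $F(u_N)\le F^*-(\norm{z^*}+1)\delta$ and
$r(u_N)=\kappa\delta$. The $x$-part of $u_N$ is within $o(1)$ of $\tilde x^N$, so we
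may let $R_N$ and $D_N$ bound the distances to $u_N$ as well. Consider an accepted
test with $t\le T$, penalty $\beta$ and output $w$. By \eqref{mult}, \eqref{core}
with $u=u_N$, and Lemma \ref{l:search}(i),
\[
-\norm{z^*}\delta\le F(w)-F^*\le-(\norm{z^*}+1)\delta
+\beta\delta^2\Big(\frac{\kappa^2}2+\frac18\Big).
\]
Thus $\beta\delta\ge1/(\kappa^2+1)$. On the other hand, a rejected run has
$\beta\delta<3\norm{z^*}$ by Lemma \ref{l:search}(ii).

Now $\beta\delta$ lies between $c\beta_04^{j-j_0}$ and $c\beta_04^{j-j_0+1}$. Hence
there is a number $K$, independent of $N$ and $T$, such that accepted indices exceed
$j_0-K$ and rejected indices are below $j_0+K$. Fix $T$ with $2^T\ge K$. If the repeat
loop reaches $t=T$, its two tests leave $j_+\le j_0+2^T$ and $j_-\ge j_0-2^T$, so the
loop ends.
\end{proof}

\section{Lower bounds}
We now ask how far \eqref{complexity} can be improved. For $L,R,D,Z>0$, let
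$\mathcal P$ be the class of problems \eqref{P}, in any dimension, such that $x^1$ is
part of a feasible pair and
\[
\norm{x^1-x^*}\le R,\qquad\norm{A(x^1-x^*)}\le D,\qquad\norm{z^*}\le Z
\]
for some solution and some multiplier. A method knows $L,R,D,Z$ and $x^1,A,B,b$. It
learns about $f$, $X$ and $(g,Y)$ through three kinds of calls, with arbitrary data:
evaluating $(f,\nabla f)$, solving \eqref{xsub}, and solving \eqref{ysub}. The last
call also returns the value of $g$ at the solution.

Part (i) below is Drori's bound \cite{drori}. Part (ii) adapts the chain constructions
of \cite{woodworth,ouyangxu} to these calls. Part (iii) is, to our knowledge, new.

\begin{theorem}\label{th:lower}
Suppose that a deterministic method finds an $(\epsilon,\delta)$-solution of every
problem in $\mathcal P$ with at most $T_f$, $T_x$ and $T_y$ calls of the three kinds.
Then
\begin{itemize}
\item[(i)] $T_f\ge(1-o(1))\sqrt{LR^2/\epsilon}$ as $LR^2/\epsilon\to\infty$;
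\item[(ii)] $T_x+T_y\ge D/(2\delta)-2$;
\item[(iii)] if $D\ge2\delta$, then $2^{T_y}(5T_y+2)>\log_6(Z\delta/\epsilon)$. In
particular,
\[
T_y\ge(1-o(1))\log_2\log_2(Z\delta/\epsilon)\qquad\text{as }Z\delta/\epsilon\to\infty.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $X=\bbr^n$, $Y=\{0\}$, $g=0$, $A=0$ and $b=0$, so that \eqref{P} is the
unconstrained minimization of $f$. By \cite{drori}, in sufficiently high dimension
every deterministic method with $T$ calls has worst-case error at least
$LR^2/(2\vartheta_T^2)$. Here $\vartheta_0=1$,
$\vartheta_i=\frac12(1+(1+4\vartheta_{i-1}^2)^{1/2})$ for $0<i<T$, and
$\vartheta_T=\frac12(1+(1+8\vartheta_{T-1}^2)^{1/2})$. Since
$2\vartheta_T^2=(1+o(1))T^2$, the claim follows.

In (ii) and (iii) we take $f=0$, $A=B=I$, $b=0$ and $\norm{x^1-x^*}\le D$. Multiplying
$X$ and $x^1$ by $R/D$, and $A$ by $D/R$, gives an equivalent problem in $\mathcal P$.

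(ii) Let $k=T_x+T_y+2$ and $a=D/\sqrt k$. For orthonormal vectors $e_1,\dots,e_k$ in
$\bbr^{3k}$, write $x_i=\inp{e_i,x}$ and $y_i=\inp{e_i,y}$. Set $x^1=0$,
$g(y)=-\kappa y_1$ with $\kappa=2\epsilon/a$, and
\begin{align*}
X&=\{x:\ x_i=x_{i+1}\text{ for odd }i<k\},\\
Y&=\{y:\ y_1\le a,\ y_i=y_{i+1}\text{ for even }i<k\}.
\end{align*}
Then $x^*=y^*=a\sum_ie_i$ is a solution, with $z^*=0$. A call with data vector $v$
projects a multiple of $v$ onto $X$, or projects $v+(\kappa/\beta)e_1$ onto $Y$. These
projections average the paired coordinates and truncate $y_1$. So if $v$ is orthogonal
to $e_{i+1},\dots,e_k$, the answer involves only $e_1,\dots,e_{i+1}$.

We can thus choose the vectors while the method runs. Fix $e_1$. At the $i$th
subproblem call, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to all data vectors
so far. Once the method outputs $(x,y)$, choose the remaining vectors in the same way,
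and orthogonal to $x$ and $y$ as well. Then $x_k=y_k=0$, and the definitions of $X$ and
$Y$ give
\begin{equation}\label{chain}
y_1=\sum_{i=1}^k(-1)^{i+1}(y_i-x_i).
\end{equation}
Hence $y_1\le\sqrt k\,\delta$. A gap of at most $\epsilon$ forces $y_1\ge a/2$, so
$k\ge D/(2\delta)$.

(iii) Put $T=T_y$, $U_0=Z\delta$ and $a=\log_6(U_0/\epsilon)$. Assume, for a
contradiction, that $a\ge2^T(5T+2)$. We may suppose that exactly $T$ calls to
\eqref{ysub} are made. Rescale the variables so that $\delta=\frac12$. Then $D\ge1$,
and multipliers of norm at most $U_0$ are allowed.

\emph{The problems.} Let $x^1=(1,0)$ and
\[
X=\{1\}\times[0,1],\qquad Y=\{\nu(1,\xi):\ \nu\ge0,\ \xi\in[0,1]\}.
\]
For $q\in\bbr^2$, write $q(\xi)=q_1+q_2\xi$. All functions of $\xi$ below are convex and
piecewise linear on $[0,1]$. Such a function has the form
$\psi=\max_{q\in Q}q(\cdot)$ with $Q$ finite, and it defines
$g(y)=\max_{q\in Q}\inp{q,y}$. Then $g(\nu(1,\xi))=\nu\psi(\xi)$ and $F^*=\min\psi$, and
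$z^*=(F^*,0)$ satisfies \eqref{mult}. So the problem is admissible whenever
$0\le\psi\le U_0$. Only calls to \eqref{ysub} depend on $\psi$.

By homogeneity, $\cY_\beta(v)=\beta^{-1}\cY_1(\beta v)$, so we may take $\beta=1$. A
point $y\in Y$ equals $\cY_1(v)$ if and only if $q=v-y$ satisfies
\begin{equation}\label{opt}
q(\cdot)\le\psi\ \text{ on }[0,1],\qquad\inp{q,y}=g(y).
\end{equation}
Consequently, an answer that is correct for $\psi'$, including the value $g(y)$, is also
correct for every $\psi$ with $q(\cdot)\le\psi\le\psi'$.

Suppose that $\psi\ge U>h$ and $\xi_0\in[0,1]$. Let $\psi[\xi_0,h]$ be the largest convex
function below $\psi$ whose value at $\xi_0$ is at most $h$. Its epigraph is the convex
hull of the epigraph of $\psi$ and the ray $\{\xi_0\}\times[h,\infty)$. By maximality,
\begin{equation}\label{vee}
\psi[\xi_0,h](\xi)\ge h+(U-h)|\xi-\xi_0|.
\end{equation}

\emph{The invariant.} After $k\le T$ calls we keep functions
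$0\le\psi^-\le\psi^+\le U_0$ such that every $\psi$ between them agrees with all answers
so far. We also keep an interval $J\subseteq[0,1]$ of length $\omega=6^{-k}$ and numbers
$U>l\ge\epsilon$ such that
\begin{equation}\label{inv}
\psi^-\le l\text{ on }J,\qquad\psi^+\ge U\text{ on }[0,1],\qquad
\log_6(U/l)\ge2^{-k}a-4k.
\end{equation}
Note that $2^{-k}a-4k\ge T+2$ for $k\le T$. Initially $\psi^-=0$, $\psi^+=U=U_0$,
$l=\epsilon$ and $J=[0,1]$.

Let $k<T$, and let $v$ be the next data vector. Put $\mu=\sqrt{lU}$ and
$h=6^{-4}\omega^2\mu$. Then
\[
\log_6(U/\mu)\ge\log_6(h/l)\ge2^{-k-1}a-4(k+1)>0.
\]
So the last condition in \eqref{inv} survives if we replace either $l$ by $\mu$ or $U$ by
$h$.

\emph{Case 1: $|v_1|+|v_2|\le\mu$.} Give the answer $y$ for $\psi^+$, and put $q=v-y$.
The entries of $y$ are nonnegative, so $q(\cdot)\le v(\cdot)\le\mu$. Replace $\psi^-$ by
$\max\{\psi^-,q(\cdot)\}$, $l$ by $\mu$, and $J$ by any subinterval of length $\omega/6$.

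\emph{Case 2: $|v_1|+|v_2|>\mu$.} Of the two points that trisect $J$, let $\xi_0$ be one
with the larger value of $\chi=|v_2-v_1\xi_0|$. Then $|v_1|\le6\chi/\omega$ and
$|v_2|\le7\chi/\omega$, so
\[
\chi>\mu\omega/13>18h/\omega.
\]
Let $\psi'=\psi^+[\xi_0,h]$. We have $\psi'\ge\psi^-$, because $\psi^-(\xi_0)\le l<h$.
Give the answer $y$ for $\psi'$, and put $q=v-y$, so that $q(\xi_0)\le h$.

We claim that $q(\cdot)\le0$ on a subinterval of $J$ of length $\omega/6$. If
$|q_2|\ge6h/\omega$, this holds on the first or the last sixth of $J$, since both are at
distance at least $\omega/6$ from $\xi_0$. If $|q_2|<6h/\omega$ and $q(\xi_0)\le-6h$, it
holds on all of $J$. In the remaining case, $|q_2|<6h/\omega$ and $|q(\xi_0)|\le6h$, so
\[
|q_1|+|q_2|\le18h/\omega<\min\{\chi,U\}.
\]
Then $q(\cdot)<\psi^+$ on $[0,1]$. By the description of the epigraph of $\psi'$, it
follows that $q(\xi)<\psi'(\xi)$ for all $\xi\ne\xi_0$. Now \eqref{opt} forces
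$y=\nu(1,\xi_0)$ with $\nu\ge0$. Hence $\chi=|q_2-q_1\xi_0|<\chi$, which is impossible.
This proves the claim.

Replace $J$ by the subinterval from the claim, $\psi^-$ by $\max\{\psi^-,q(\cdot)\}$,
$\psi^+$ by $\psi'$, and $U$ by $h$. In both cases the invariant is preserved.

\emph{The output.} After $T$ calls the method outputs $(x,y)\in W$ with
$\norm{y-x}\le\frac12$. Thus $y=\nu(1,\hat\xi)$ with $\nu\ge\frac12$. Let $\xi_0$ be an
endpoint of $J$ with $|\hat\xi-\xi_0|\ge\omega/2$, and take $\psi=\psi^+[\xi_0,l]$. This
function lies between $\psi^-$ and $\psi^+$, and it has $F^*=l$. By \eqref{vee} and
\eqref{inv},
\[
g(y)\ge\frac{U\omega}{4}\ge\frac{6^{T+2}\,l\;6^{-T}}{4}=9l>F^*+\epsilon.
\]
So the output is not an $(\epsilon,\delta)$-solution, a contradiction.
\end{proof}

\begin{remark}\label{rem:abs}
The $O(1/N^2)$ bound of Theorem \ref{th:main} cannot be extended to $|F(w)-F^*|$. In the
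construction for (ii), take $\kappa=Z/\sqrt k$, so that $F^*=-ZD/k$. Form a second problem
by adding the constraints $x_k=0$ and $y_k=0$ to $X$ and $Y$. All data vectors are
orthogonal to $e_{k-1}$ and $e_k$, so the answers and the output do not change. By
\eqref{chain}, the second problem has the solution $0$, optimal value $0$ and a multiplier
of norm $Z$. Hence $|F(w)-F^*|\ge ZD/(2k)$ for one of the two problems, where
$k=T_x+T_y+2$.
\end{remark}

\section{Conclusion}
The $O(1/N)$ terms in the optimality gap of accelerated linearized ADMM can be removed
without changing the subproblems or assuming strong convexity. The key is to use the
negative term $-\frac\beta2r(w)^2$ by searching for the penalty at which the residual
crosses its tolerance. The resulting iteration bound is optimal in each of
$LR^2/\epsilon$, $D/\delta$ and $\norm{z^*}\delta/\epsilon$ when the other two are fixed
and $D\ge2\delta$. When the last two are both large, our upper bound contains the product
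of $D/\delta$ and the double logarithm, whereas our lower bounds give only their sum. We
do not claim that the product is optimal. The results are theoretical, and we have not
tested the methods numerically.

\end{document}
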